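# The Cost of the Greedy Rate: A Superlinear Lower Bound and Faster Coordinate Queries via Hessian Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent (GCD) converges at a rate governed by the 1-norm condition number $\kappa_1$, but it reads all $d$ partial derivatives in every iteration. Randomized coordinate descent (RCD) reads one. Fang, Fang, Yu and Li asked whether some algorithm has the rate of GCD at the iteration cost of RCD. We prove that no algorithm in the partial-derivative model does. On smooth, strongly convex functions where GCD reduces the error tenfold in $O(d)$ iterations, every randomized algorithm needs $\Omega(d^{25/24}/\log d)$ partial derivatives, even with exact answers at arbitrary points. We also give an algorithm that needs $\tilde O(d^{4/5}\kappa_1^{2/5})$ partial derivatives for such a reduction. This improves the best previous bound $\tilde O(d\kappa_1^{1/3})$, which no rule for selecting coordinates can beat beyond logarithms. The algorithm uses the symmetry of the Hessian to learn about coordinates that it has not queried.

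## 1 INTRODUCTION

Coordinate methods are attractive for problems with many variables because one partial derivative is often much cheaper than a gradient. Their central design choice is which coordinate to update. RCD chooses at random. GCD chooses the largest partial derivative, which can save a factor of $d$ in iterations, but finding that derivative can cost the same factor.

Many selection rules try to keep the saving without paying for it. The hybridCD method of Fang et al. (2021), for example, samples one coordinate from each block of a partition and updates the best candidate. Its guarantee improves when the data are clustered. To our knowledge, no result excluded a method that attains the greedy rate on every strongly convex problem with a constant number of partial derivatives per iteration.

This work makes two contributions.

- **Such a method does not exist.** Matching the greedy rate requires $\Omega(d^{1/24}/\log d)$ partial derivatives per iteration in the worst case (Theorem 6.8). No restriction is placed on the algorithm.
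- **The cost is polynomially smaller than was known.** Let $f$ be convex and $L$-smooth, with a minimizer within 1-norm distance $R$ of the starting point, and let $\kappa=LR^2/\epsilon\le d^3$. We reach error $\epsilon$ with $\tilde O(d+d^{4/5}\kappa^{2/5})$ partial derivatives (Theorem 6.4).

Table 1: Partial derivatives per constant-factor reduction of the error on strongly convex functions, up to logarithms.

| Method | $d\le\kappa_1\le d^3/4$ | $\kappa_1=12d$ |
|---|---|---|
| RCD, GCD | $d\kappa_1$ | $d^2$ |
| Accelerated RCD | $d\kappa_1^{1/2}$ | $d^{3/2}$ |
| Martínez-Rubio et al. (2026); Loginov et al. (2026) | $d\kappa_1^{1/3}$ | $d^{4/3}$ |
| **This work, upper bound** | $d^{4/5}\kappa_1^{2/5}$ | $d^{6/5}$ |
| **This work, lower bound for all algorithms** | | $d^{25/24}$ |

## 2 RELATED WORK

### 2.1 COORDINATE DESCENT

Nesterov (2012) gave non-asymptotic rates for RCD and an accelerated variant, later refined by Lee and Sidford (2013) and Allen-Zhu et al. (2016). Lower bounds for coordinate methods commonly restrict the algorithm. Arjevani and Shamir (2016) treat oblivious methods. Lobanov (2026) treats uniformly sampled methods that move only coordinates already revealed by the oracle. Our results show that the latter kind of restriction changes the complexity in the 1-norm.

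### 2.2 GREEDY COORDINATE DESCENT

Nutini et al. (2015) explained the speed of GCD through strong convexity in the 1-norm. Cheaper substitutes for the greedy rule use inner product search (Dhillon et al., 2011; Karimireddy et al., 2019), gradient bounds (Stich et al., 2017), bandits (Salehi et al., 2018) or partitions (Fang et al., 2021). Their gains depend on the data or on the quality of an approximation.

### 2.3 ACCELERATION AND QUERY COMPLEXITY

The closest upper bounds are those of Martínez-Rubio et al. (2026) and Loginov et al. (2026), with the quadratic case due to Ouyang (2026). They minimize a smooth function over a 1-norm ball using $\tilde O(\kappa^{1/3})$ gradients. That exponent is optimal when whole gradients are counted.

Our outer loop follows the proximal acceleration of Monteiro and Svaiter (2013), with damping as in Carmon et al. (2022). The inner loop uses variance reduction (Johnson and Zhang, 2013), sampling from the difference of two points (Carmon et al., 2019), Gaussian smoothing (Nesterov and Spokoiny, 2017), and integration of the Hessian along a segment (Arjevani et al., 2020). The lower bound starts from the chain quadratic of Nesterov (2004). It uses divergence calculations of the kind developed for adaptive sensing (Arias-Castro et al., 2013) and matrix queries (Simchowitz et al., 2018).

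## 3 PRELIMINARIES

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with minimizer $x^*$ and minimum $f^*$. A *query* is a pair $(x,i)$, and its answer is the real number $\nabla_i f(x)$. Algorithms access $f$ only through queries, and we count only queries.

**Assumption 3.1.** $f$ is $L$-smooth: $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$.

Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. We call $f$ $\mu_1$-strongly convex if $D_f(x,y)\ge\frac{\mu_1}{2}\|x-y\|_1^2$, and we put $\kappa_1=L/\mu_1$. Taking $x-y$ to be a sign vector shows that $\kappa_1\ge d$.

Throughout, $p=2+\ln d$, so that $\|g\|_\infty\le\|g\|_p\le e\|g\|_\infty$. The symbol $\tilde O$ hides powers of $p$. We use three standard facts about convex functions (Nesterov, 2004; Kakade et al., 2012).

- **(F1)** $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\|\cdot\|_p$, hence $e^2p$-smooth in $\|\cdot\|_\infty$.
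- **(F2)** $F$ is $\beta$-smooth in a norm if and only if its conjugate is $1/\beta$-strongly convex in the dual norm.
- **(F3)** In that case, $\|\nabla F(x)-\nabla F(y)\|_*^2\le2\beta D_F(x,y)$.

## 4 MOTIVATION

Let $L_{\max}\le L$ be the largest coordinate smoothness constant. Nutini et al. (2015) proved that GCD satisfies
$$f(x^{(k+1)})-f^*\le\Big(1-\frac{\mu_1}{L_{\max}}\Big)\big(f(x^{(k)})-f^*\big).$$
A positive answer to the question of Fang et al. (2021, §4) would therefore give a constant-factor reduction of the error with $O(\kappa_1)$ queries.

The natural obstacle is a hidden chain. Optimizing one coordinate creates a large derivative at the next, and finding that coordinate seems to take $d$ queries. However, $\nabla_j\nabla_i f=\nabla_i\nabla_j f$. If moving $x_i$ changes $\nabla_j f$, then moving $x_j$ changes $\nabla_i f$. An algorithm can perturb all coordinates at once, query only coordinate $i$, and learn about $j$. Our method exploits this effect, and our lower bound has to defeat it.

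## 5 PROPOSED METHOD

After translating and rescaling, assume that $L=1$, the starting point is $0$, and $\|x^*\|_1\le1$. The method has three parts.

- An outer loop maintains a distribution $\pi$ on the coordinates by multiplicative weights.
- Coordinates with large $\pi_i$ are queried directly. All coordinates are also monitored through the symmetry of the Hessian.
- A step with a large partial derivative is damped. Such steps lower a potential enough that there cannot be many of them.

For a target error $\epsilon=1/\kappa$ with $1\le\kappa\le d^3$, set
$$T=\big\lceil(\kappa^2/d)^{1/5}\big\rceil,\quad W=\frac{2p^2\kappa}{T^2},\quad K=\frac WT,\quad\lambda=\frac\epsilon p,\quad\theta=\frac{\epsilon}{2T}.$$
Since $T\le2\kappa^{1/3}$ and $T^5\ge\kappa^2/d$,
$$1\le K\le W,\qquad KW\le4p^4d.\tag{5.1}$$
Given $\pi$, define
$$H_1(g)=\frac K2\|g\|_p^2,\qquad H_2(g)=\frac W2\sum_i\pi_ig_i^2,\qquad H=H_1+H_2.$$

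**Algorithm 1** (one stage). The input is $x$ with $f(x)-f^*\le2\epsilon$. Set $s=0$ and repeat $18T$ times:

1. Put $z_i=\sinh s_i/\sum_j\cosh s_j$, $\ \pi_i=\cosh s_i/\sum_j\cosh s_j$, and $y=x+(z-x)/T$.
2. Use Algorithm 2 to find $v$ and $g=\nabla f(v)$ with
$$\langle g,v-y\rangle+H(g)\le\theta.\tag{5.2}$$
3. Put $\alpha=\min\{1,\lambda T/\|g\|_\infty\}$ and record $x$ with weight $\alpha$.
4. Update $x\leftarrow x+\alpha(v-x)$ and $s\leftarrow s-\alpha g/(\lambda T)$.

Return the weighted average of the recorded points.

The inner loop uses two estimates of $\nabla f(v)$, both based on an anchor $a$ whose gradient is known. Independently draw $i$ with probability $|v_i-a_i|/\|v-a\|_1$, a point $w$ uniform on the segment $[a,v]$, a vector $\xi\sim\mathcal N(0,I_d)$, and $j\sim\pi$. With $\rho=\sqrt{\theta/d}/(150pW)$, put
$$\hat g_1=\nabla f(a)+\|v-a\|_1\operatorname{sign}(v_i-a_i)\,\frac{\nabla_if(w+\rho\xi)-\nabla_if(w-\rho\xi)}{2\rho}\,\xi,$$
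$$\hat g_2=\nabla f(a)+\frac{\nabla_jf(v)-\nabla_jf(a)}{\pi_j}\,e_j.$$
If $v=a$, both are $\nabla f(a)$. Together they cost three queries.

A *state* is a pair $\omega=(\omega_1,\omega_2)$ of vectors in $\mathbb R^d$. It represents the point
$$v(\omega)=y-\nabla H_1(\omega_1)-\nabla H_2(\omega_2).$$
Let $\eta=1/(8C_0p^3KW)$, where $C_0\ge1$ is the absolute constant in (8.3).

**Algorithm 2** (inner loop).

1. Set $\omega=(0,0)$.
2. Run $J=\lceil\log_2(1500p^2W^2)\rceil$ epochs. In each epoch:
   - Set $a=v(\omega)$ and query $\nabla f(a)$.
   - Make $\lceil8/\eta\rceil$ steps $\omega_b\leftarrow(\omega_b+\eta\hat g_b)/(1+\eta)$, $b=1,2$, using fresh estimates at the current $v(\omega)$.
   - Replace $\omega$ by the state just before a uniformly chosen step of the epoch.
3. Put $v=v(\omega)$ and query $g=\nabla f(v)$. Return $(v,g)$ if (5.2) holds. Otherwise go to line 1.

## 6 ANALYSIS

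We first analyze the method and then turn to lower bounds. Proofs not given here are in §8.

### 6.1 CONVERGENCE

**Lemma 6.1.** The first estimate satisfies
$$\|\mathbb E\hat g_1-\nabla f(v)\|_\infty\le2\rho\sqrt d,\qquad\mathbb E\|\hat g_1-\nabla f(a)\|_\infty^2=O(p)\,\|v-a\|_1^2.$$

**Lemma 6.2.** Algorithm 2 returns after $O(dp^8)$ queries in expectation.

Define
$$\Phi(s)=\ln\sum_i2\cosh s_i,\qquad\Psi(x,s)=f(x)-f^*+\lambda\big(\Phi(s)-\langle s,x^*\rangle\big).$$
We have $\Psi\ge0$ because $\Phi(s)\ge\|s\|_\infty$.

**Lemma 6.3** (Descent lemma). Every iteration of Algorithm 1 satisfies
$$\Psi(x^+,s^+)\le\Psi(x,s)-\frac\alpha T\big(f(x)-f^*\big)-\alpha H_1(g)+\alpha\theta.$$

*Proof.* Apply convexity at $v$, toward $x$ with weight $1-1/T$ and toward $x^*$ with weight $1/T$:
$$f(v)-f(x)+\frac{f(x)-f^*}{T}\le\langle g,v-y\rangle+\frac{\langle g,z-x^*\rangle}{T}.$$
Also $f(x^+)-f(x)\le\alpha(f(v)-f(x))$.

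Since $e^u\le1+u+u^2$ for $|u|\le1$, every $\delta$ with $\|\delta\|_\infty\le1$ satisfies
$$\Phi(s+\delta)\le\Phi(s)+\langle z,\delta\rangle+\sum_i\pi_i\delta_i^2.$$
The choice of $\alpha$ allows $\delta=-\alpha g/(\lambda T)$. As $1/(\lambda T^2)\le W/2$, the second part of $\Psi$ changes by at most $-\frac\alpha T\langle g,z-x^*\rangle+\alpha H_2(g)$. Add the two changes and use (5.2). ∎

**Theorem 6.4** (Convergence for convex objective). Let $f$ be convex and $L$-smooth. Suppose that $L$ and $R\ge\|x^{(0)}-x^*\|_1$ are given, and that $\kappa=LR^2/\epsilon\in[1,d^3]$. Repeated stages of Algorithm 1 return, with probability one, a point $\hat x$ with $f(\hat x)-f^*\le\epsilon$. The expected number of queries is
$$O\big((d+d^{4/5}\kappa^{2/5})\,p^9\big).$$

**Corollary 6.5** (Convergence for strongly convex objective). Suppose also that $f$ is $\mu_1$-strongly convex with $\kappa_1\le d^3/4$. Given $\mu_1$ and $\Delta\ge f(x^{(0)})-f^*$, error $\epsilon<\Delta$ is reached with
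$$\tilde O\big(d^{4/5}\kappa_1^{2/5}\big)\,\lceil\log_2(\Delta/\epsilon)\rceil$$
queries in expectation.

*Proof.* Apply Theorem 6.4 with $R^2=2\Delta/\mu_1$ and target $\Delta/2$, so that $\kappa=4\kappa_1\ge d$. Restart from the output. ∎

When $L=O(L_{\max})$, this is $\tilde O(d^{4/5}\kappa_1^{-3/5})$ queries for each iteration in the guarantee of GCD. That number is always $\tilde O(d^{1/5})$, and it is $\tilde O(1)$ once $\kappa_1\ge d^{4/3}$.

### 6.2 THE LIMIT OF SELECTION RULES

For distinct indices $j_r$, $|r|<2m$, define the chain
$$\Gamma(x)=\|x\|_2^2-\sum_{r=-2m+2}^{2m-1}x_{j_{r-1}}x_{j_r}-x_{j_0}.$$

**Lemma 6.6.** $\Gamma$ is convex and 4-smooth. Its minimum is $-m/2$, attained at a point $u$ with $\|u\|_1=2m^2$. Moreover,
$$\Gamma(x)+\frac m2\ge\frac{2}{3m}\Big(x_{j_m}-\frac m2\Big)^2.\tag{6.1}$$
On $\mathbb R^d$, it has $\kappa_1\le2d+24m^3$.

Call a method started at $0$ *zero-respecting* if its query points and output are supported on coordinates where it has already seen a nonzero partial derivative. This covers RCD, GCD, hybridCD and their accelerated versions, with any selection rule or partition computed from past answers.

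**Proposition 6.7.** Let $d$ be large and $4d\le\kappa\le d^3$. On quadratics with $\kappa_1\le\kappa$, every randomized zero-respecting method needs $\Omega(d\kappa^{1/3})$ queries to reduce the error fourfold with probability $1/2$.

Thus no improvement of the selection rule could give Corollary 6.5. It also follows that an argument about zero-respecting methods cannot settle the question of §4.

### 6.3 A LOWER BOUND FOR ALL ALGORITHMS

**Theorem 6.8.** Let $d$ be sufficiently large. Consider any randomized algorithm that makes at most $d^{25/24}/(300\ln d)$ queries and outputs a point $\hat x$. There is a 3-smooth, $\frac1{4d}$-strongly convex function $f$ on $\mathbb R^d$ such that, with probability at least $0.9$,
$$f(\hat x)-f^*>\tfrac1{10}\big(f(0)-f^*\big).$$

**Corollary 6.9.** Suppose that, for constants $c,c'>0$, an algorithm guarantees
$$\mathbb E\big[f(x^{(k)})-f^*\big]\le c'(1-c/\kappa_1)^k\big(f(x^{(0)})-f^*\big)$$
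on all smooth, strongly convex functions. Then it needs $\Omega(d^{1/24}/\log d)$ queries per iteration in the worst case, even after $\tilde O(d)$ queries of preprocessing.

*Proof.* Take $\kappa_1=12d$. By Markov's inequality, $O(d)$ iterations reduce the error tenfold with probability at least $1/2$. Apply Theorem 6.8. ∎

The hard function hides a chain among $n$ variables $x$. Each link passes through $M$ auxiliary variables $y$ and is covered by Gaussian noise. It is weak in any single row of the Hessian, and strong along a codeword determined by the previous node.

Put $\ell=\ln d$ and
$$m=\Big\lfloor\frac{d^{1/24}}{\ell}\Big\rfloor,\quad t=\lceil m^8\ell^7\rceil,\quad M=t^2,\quad n=d-M,\quad h=\frac{m^3\ell^2}{d},\quad\sigma=hm\sqrt{t\ell}.$$
Thus $M\sim d^{2/3}/\ell^2$. Fix $C\in\{\pm1\}^{M\times n}$, with columns $c_j$, such that
$$|\langle c_i,c_j\rangle|\le3t\sqrt\ell\quad(i\ne j),\qquad CC^\top\preceq2nI.\tag{6.2}$$
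A random sign matrix has both properties with probability $1-o(1)$. This follows from Hoeffding's inequality and the bound $\|C\|_{\rm op}\le\sqrt n+O(\sqrt M)$ (Vershynin, 2018, Theorem 4.6.1).

Fix distinct $j_r\in[n]$ for $-2m<r\le0$, and draw $j_1,\dots,j_{2m-1}$ independently and uniformly from $[n]$. Let $G$ be an independent $M\times n$ standard Gaussian matrix, and put
$$S_r=c_{j_{r-1}}e_{j_r}^\top,\qquad A=\sigma G+h\sum_{r=-2m+2}^{2m-1}S_r.$$

Let $\psi$ be the convex conjugate on $\mathbb R^d$ of $\|s\|_p^2/(2e^2p)+\|s\|_2^2/(2d)$. By (F1) and (F2), $\psi$ is $\frac12$-strongly convex in the 1-norm and $d$-smooth in the 2-norm. Also $0\le\psi\le\frac{e^2p}{2}\|\cdot\|_1^2$. The hard function is
$$f(x,y)=\frac12\Big\|y-\frac{Cx}{M}\Big\|_2^2-\langle y,Ax\rangle+\Big(h+\frac{\sigma^2M}{2}\Big)\|x\|_2^2-hx_{j_0}+\frac{\psi(x,y)}{d}.\tag{6.3}$$
Everything except $A$ may be disclosed to the algorithm. A query then reveals one number $\langle A,B\rangle$. Either $B=e_lx^\top$, which we call a *row query*, or $B=ye_j^\top$, a *column query*.

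**Lemma 6.10.** With probability $1-o(1)$, the following hold. The function (6.3) is 3-smooth and $\frac1{4d}$-strongly convex. Every $(x,y)$ with error at most $\frac1{10}(f(0)-f^*)$ satisfies $x_{j_m}\ge m/5$ and $\|x\|_1\le m^2\ell$.

**Lemma 6.11.** Let $q=\lfloor n/100\rfloor$ and $N=\lfloor mq/2\rfloor$. Suppose that an algorithm makes $N$ row or column queries and lists at most $5m\ell$ indices. The list contains $j_m$ with probability at most $0.04+o(1)$.

*Proof of Theorem 6.8.* For large $d$, the query budget is at most $N$. From the output $(x,y)$, form the list $\{j:x_j\ge m/5\}$ if $\|x\|_1\le m^2\ell$, and the empty list otherwise. It has at most $5m\ell$ entries. By the two lemmas, with probability at least $0.96-o(1)$ the function is admissible and the algorithm fails. Averaging gives a fixed admissible function on which it fails with probability at least $0.9$. ∎

## 7 CONCLUSION

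The greedy rate cannot be obtained at the query cost of RCD. At $\kappa_1=12d$, the number of partial derivatives needed to reduce the error tenfold lies between $d^{25/24}$ and $d^{6/5}$, up to logarithms. Zero-respecting methods need order $d^{4/3}$.

We have not determined the exact exponent, and both bounds have limits of scope. The lower bound concerns the first tenfold reduction and black-box access, so it does not exclude gains from a known data matrix. The upper bound uses the global constant $L$, exact arithmetic, dense query points and $O(d)$ operations per query. It is a statement about query complexity, and we make no claim about running time in practice. Whether $L$ can be replaced by $L_{\max}$ remains open.

## 8 PROOFS

### Proof of Lemma 6.1

Let $f_\rho(x)=\mathbb Ef(x+\rho\xi)$. This function is infinitely differentiable, and $\|\nabla f_\rho-\nabla f\|_2\le\rho\sqrt d$ everywhere.

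Fix $i$ and $w$, and let $X(\xi)$ be the difference quotient in $\hat g_1$. Gaussian integration by parts and the symmetry of the Hessian give
$$\mathbb E[X(\xi)\,\xi]=\nabla\nabla_if_\rho(w)=\nabla^2f_\rho(w)e_i.$$
Averaging over $i$ and then over $w$,
$$\mathbb E\hat g_1-\nabla f(a)=\mathbb E_w\big[\nabla^2f_\rho(w)(v-a)\big]=\nabla f_\rho(v)-\nabla f_\rho(a).$$
This proves the first claim.

The function $X$ is odd and 1-Lipschitz. Gaussian concentration gives $\Pr(|X|>u)\le2e^{-u^2/2}$, so $\mathbb EX^4=O(1)$. Since $\mathbb E\|\xi\|_\infty^4=O(p^2)$, the second claim follows from Cauchy–Schwarz. ∎

### Proof of Lemma 6.2

The function $H$ is smooth and strongly convex, hence so is its conjugate $H^*$. Let $v^*$ minimize $f(v)+H^*(y-v)$, and put $g^*=\nabla f(v^*)$. Optimality gives $v^*=y-\nabla H(g^*)$.

For a state $\omega$, write $v=v(\omega)$, $g=\nabla f(v)$, and
$$\delta_b=\nabla H_b(\omega_b)-\nabla H_b(g^*),\qquad V=\sum_{b=1}^2D_{H_b}(\omega_b,g^*),\qquad Q=V+\langle g-g^*,v-v^*\rangle.$$
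Then $v^*-v=\delta_1+\delta_2$ and $Q\ge V\ge0$. In the $\infty$-norm, $H_1$ is $e^2pK$-smooth and $H_2$ is $W$-smooth. Applying (F3) to $H_1$, $H_2$ and $f$ gives
$$(\|\delta_1\|_1+\|\delta_2\|_1)^2\le(2e^2pK+2W)V\le16pWV,\qquad\|g-g^*\|_2^2\le Q.\tag{8.1}$$

**One step.** The new $\omega_b$ is a convex combination of $\omega_b+\eta(\hat g_b-g^*)$, with weight $1/(1+\eta)$, and $g^*$. The function $D_{H_b}(\cdot,g^*)$ is convex and vanishes at $g^*$. Using its smoothness as well,
$$(1+\eta)V^+\le V+\eta\sum_b\langle\delta_b,\hat g_b-g^*\rangle+\eta^2\Big(4pK\|\hat g_1-g^*\|_\infty^2+H_2(\hat g_2-g^*)\Big).\tag{8.2}$$
The estimate $\hat g_2$ is unbiased. By Lemma 6.1 and (8.1),
$$\mathbb E\sum_b\langle\delta_b,\hat g_b-g^*\rangle\le V-Q+2\rho\sqrt d\,\|\delta_1\|_1\le V-\tfrac78Q+\varphi,\qquad\varphi:=128pWd\rho^2.$$
Let $Q_a$ be the value of $Q$ at the start of the epoch. The same two results give
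$$\mathbb E\|\hat g_1-g^*\|_\infty^2\le2Q_a+O(p)\|v-a\|_1^2=O(p^2W)(Q+Q_a).$$
Since $\mathbb EH_2(\hat g_2-\nabla f(a))=\frac W2\|g-\nabla f(a)\|_2^2$, we also have
$$\mathbb EH_2(\hat g_2-g^*)\le W\|\nabla f(a)-g^*\|_2^2+W\|g-\nabla f(a)\|_2^2\le3W(Q+Q_a).$$
Substituting in (8.2), there is an absolute constant $C_0\ge1$ with
$$(1+\eta)(\mathbb EV^+-V)\le-\tfrac78\eta Q+C_0\eta^2p^3KW(Q+Q_a)+\eta\varphi.\tag{8.3}$$
By the choice of $\eta$, the right side equals $\eta(-\frac34Q+\frac18Q_a+\varphi)$.

**One epoch.** Sum (8.3) over the $\lceil8/\eta\rceil$ steps. The initial value of $V$ is at most $Q_a$, so the randomly selected state satisfies
$$\tfrac34\mathbb EQ\le\tfrac14Q_a+\tfrac18Q_a+\varphi.$$
Hence $\mathbb EQ\le Q_a/2+2\varphi$.

At $\omega=(0,0)$, homogeneity gives $V=H(g^*)$, and so $Q\le V+\|v-v^*\|_2^2\le17pWH(g^*)$. After $J$ epochs,
$$\mathbb EQ\le17\cdot2^{-J}pWH(g^*)+4\varphi.$$
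The choices of $J$ and $\rho$ then give
$$21pW\,\mathbb EQ\le\tfrac14H(g^*)+\tfrac12\theta.\tag{8.4}$$

**The test.** Since $\langle\nabla H(g^*),g^*\rangle=2H(g^*)$,
$$\langle g,v-y\rangle+H(g)=\langle g-g^*,v-v^*\rangle+\langle g^*,v-v^*\rangle+D_H(g,g^*)-H(g^*).$$
By (8.1), the first three terms on the right are at most $Q$, $\ \frac14\|g^*\|_\infty^2+16pWQ$, and $4pWQ$. Since $K\ge1$, the whole expression is at most $21pWQ-\frac12H(g^*)$. By (8.4) and Markov's inequality, it exceeds $\theta$ with probability at most $1/2$.

Thus the expected number of attempts is at most two. Each costs $O(J(d+p^3KW))$ queries, which is $O(dp^8)$ by (5.1) and $J=O(p)$. ∎

### Proof of Theorem 6.4

Use the normalization of §5 and consider one stage. Initially $\Psi\le2\epsilon+\lambda\ln(2d)\le3\epsilon$. If $\alpha<1$, then $\|g\|_\infty>\lambda T$, and so
$$\alpha H_1(g)\ge\tfrac12K\lambda^2T^2=\epsilon/T.$$
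Let $D$ be the number of iterations with $\alpha<1$, and let $\Lambda=\sum\alpha\le18T$. Summing Lemma 6.3 and multiplying by $T$ gives
$$\sum\alpha\big(f(x)-f^*\big)+\epsilon D\le3\epsilon T+\tfrac12\epsilon\Lambda.$$
Hence $D\le12T$, and therefore $\Lambda\ge6T$. By convexity, the output has error at most $3\epsilon T/\Lambda+\epsilon/2\le\epsilon$. By Lemma 6.2, the stage costs $O(Tdp^8)$ queries in expectation.

Run stages with targets $2^k\epsilon$ for $k=\lfloor\log_2\kappa\rfloor,\dots,0$, each starting from the previous output. The first input is valid because $f(0)-f^*\le1/2$. The values of $T$ sum to $O(p+(\kappa^2/d)^{1/5})$, which gives the bound. ∎

### Proof of Lemma 6.6

The Hessian of $\Gamma$ is $2I$ off the chain. On the chain it is the matrix $\operatorname{tridiag}(-1,2,-1)$, whose inverse has entries
$$\frac{(2m+r)(2m-r')}{4m},\qquad r\le r'.$$
All eigenvalues of the Hessian lie in $(0,4]$. The minimizer has $u_{j_r}=m-|r|/2$ and vanishes elsewhere. This gives $\Gamma(u)=-m/2$ and $\|u\|_1=2m^2$.

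The diagonal entry of the inverse at $r=m$ is $3m/4$, so (6.1) follows from Cauchy–Schwarz. The entries of the inverse Hessian are nonnegative and sum to at most $d/2+(4m)^3/12$. By (F2), this bounds $1/\mu_1$. ∎

### Proof of Proposition 6.7

Take $f=\Gamma$ with $m=\lfloor\kappa^{1/3}/8\rfloor$, so that $\kappa_1\le\kappa$ and $4m\le d/2$. Fix $j_r$ for $r\le0$ and choose the other indices uniformly without replacement.

Let $\tau_r$ be the first time a nonzero answer is received at $j_r$. A zero-respecting method reaches $j_0,j_1,\dots$ in this order. If it has not reached $j_m$, then (6.1) shows that its error is at least one third of the initial error.

Condition on the method's randomness and on $j_1,\dots,j_{r-1}$. The queries after $\tau_{r-1}$ follow a fixed sequence until $\tau_r$, while $j_r$ is uniform among at least $d/2$ indices. So $\tau_r-\tau_{r-1}\le d/20$ has probability at most $1/10$.

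If $\tau_m\le md/40$, at least half of the $m$ increments are this small. By Markov's inequality, that has probability at most $1/5$. Averaging over the indices completes the proof. ∎

### Proof of Lemma 6.10

With probability $1-o(1)$, the indices $j_r$ are distinct, $\|G\|_{\rm op}\le3\sqrt n$, and the columns of $G$ satisfy
$$|\langle c_i,G_j\rangle|=O(t\sqrt\ell),\qquad\big|\langle G_i,G_j\rangle-M\mathbf 1_{i=j}\big|=O(t\sqrt\ell)\qquad\text{for all }i,j.$$
The last two bounds follow from Gaussian and Bernstein tail inequalities with a union bound. Assume that all these events hold.

**Smoothness.** We have $\|C\|_{\rm op}^2/M^2\le2n/M^2=o(1)$ and $\|A\|_{\rm op}\le3\sigma\sqrt n+4mht=o(1)$. Also $h+\sigma^2M=o(1)$. So the quadratic part of (6.3) has Hessian norm $1+o(1)$. The term $\psi/d$ is 1-smooth, so $f$ is 3-smooth.

**Strong convexity.** Completing the square in $y$ gives
$$f(x,y)=\frac12\Big\|y-\frac{Cx}{M}-Ax\Big\|_2^2+h\Gamma(x)+x^\top Ex+\frac{\psi(x,y)}{d},\tag{8.5}$$
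where
$$E=h\sum_re_{j_{r-1}}e_{j_r}^\top-\frac{C^\top A}{M}+\frac12\big(\sigma^2MI-A^\top A\big).$$
In the first two terms of $E$, the contributions of $\langle c_i,c_i\rangle=M$ cancel. By (6.2) and $h\le\sigma$, the remaining entries are
$$O\big(\sigma\sqrt\ell/t\big)=O\big(\ell^{-1/2}/d\big).$$
Since $h^2M\le\sigma^2t$, the last term has entries
$$O\big(\sigma^2t\sqrt\ell\big)=O\big(m^{24}\ell^{39/2}/d^2\big)=o(1/d).$$
Hence $|x^\top Ex|\le\|x\|_1^2/(8d)$ for large $d$. The first two terms of (8.5) are convex, and $\psi/d$ is $\frac1{2d}$-strongly convex. Therefore $f$ is $\frac1{4d}$-strongly convex, and
$$f(x,y)\ge h\Gamma(x)+\frac{\|x\|_1^2}{8d}.\tag{8.6}$$

**Approximate minimizers.** Each column of $A$ has 1-norm $O(\sigma M)=O(m^{24}\ell^{20}/d)=o(1)$. So $y=Cu/M+Au$ has $\|y\|_1\le2\|u\|_1$. Evaluating (8.5) at $(u,y)$ gives
$$f^*\le-\frac{hm}{2}+O\Big(\frac{\ell m^4}{d}\Big)=-hm\Big(\frac12-o(1)\Big).$$
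Since $f(0)=0$, a point with at most a tenth of the initial error has $f(x,y)\le0.9f^*\le-0.44hm$. By (8.6),
$$h\Big(\Gamma(x)+\frac m2\Big)+\frac{\|x\|_1^2}{8d}\le0.06hm.$$
Both terms on the left are nonnegative. The second gives $\|x\|_1\le m^2\ell$. The first, together with (6.1), gives $|x_{j_m}-m/2|\le0.3m$. ∎

### Proof of Lemma 6.11

By averaging, we may assume that the algorithm is deterministic. Matrices carry the Frobenius inner product, and $P_{\mathcal B}$ denotes orthogonal projection onto the span of $\mathcal B$.

Apply Gram–Schmidt to the queries $B_1,B_2,\dots$ to obtain $U_1,U_2,\dots$. Put $U_k=0$ if $B_k$ adds no direction, in which case its answer is already known. The transcript is equivalent to the sequence $\langle A,U_k\rangle$. Given the indices $(j_r)$ and the earlier answers, rotation invariance of $G$ shows that for $U_k\ne0$,
$$\langle A,U_k\rangle\sim\mathcal N\Big(h\sum_r\langle S_r,U_k\rangle,\ \sigma^2\Big).\tag{8.7}$$

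**Rounds.** For the analysis, divide the queries into rounds $r=1,\dots,m-1$. Round $r$ ends when $q$ queries have been answered in it. It ends earlier, and is called *short*, if the next query $B_k$ would give
$$\|P_{\{B_1,\dots,B_k\}}S_r\|^2>2tm.$$
That query is then passed to round $r+1$, where the corresponding test is applied. Stop the experiment when $N$ queries have been answered or round $m-1$ ends.

Let $\mathbb P$ be the joint law of the indices and the stopped transcript. Define a second law $\tilde{\mathbb P}$ in the same way, except that in round $r$ the mean in (8.7) includes only the links $S_{r'}$ with $r'<r$. Generate $\tilde{\mathbb P}$ from the indices and an independent sequence $\zeta$ of standard Gaussian noises.

Under $\tilde{\mathbb P}$, define a list of queries $\mathcal B_r$ as follows. Take the queries answered before round $r$. Then continue round $r$, with the same noises and without its test, for $q$ queries or until there are $N$ in total. If the experiment stops before round $r$, take all answered queries. Put $\mathcal B_0=\emptyset$, and put $\mathcal B_r=\mathcal B_{m-1}$ for $r\ge m$. These lists have two properties.

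- **(a)** $\mathcal B_r$ has at most $N$ elements and is a function of $j_1,\dots,j_{r-1}$ and $\zeta$.
- **(b)** $\mathcal B_r$ contains every query answered in rounds up to $r$. If round $r$ is short, it also contains the query that ends it.

**Short rounds are rare under $\tilde{\mathbb P}$.** Split the $M=t^2$ rows into $t$ groups of size $t$, and fix $r$. For each column $j$, let $V_j\subseteq\mathbb R^M$ be spanned by the restrictions to single groups of all $y$ for which $ye_j^\top$ is a column query in $\mathcal B_{r-1}$. Then $\sum_j\dim V_j\le tN$.

Let $I$ be the set of columns that receive a column query in the continued round $r$, so $|I|\le q$. Let $\mathcal C$ be the space of matrices whose $j$-th column lies in $V_j$ for every $j\notin I$. Let $\mathcal L$ be spanned by $\mathcal C$ and the row queries in $\mathcal B_r$. Then $\mathcal B_r\subseteq\mathcal L$.

Both $\mathcal C$ and $\mathcal L$ are orthogonal direct sums over the groups. So the orthogonal complement of $\mathcal C$ in $\mathcal L$ has an orthonormal basis $\mathcal X$ of at most $N$ matrices, each supported on one group. For $c=c_{j_{r-1}}$ and $X\in\mathcal X$,
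$$\sum_j\langle X,ce_j^\top\rangle^2=\|X^\top c\|_2^2\le t.$$
It follows that
$$\sum_{j\notin I}\|P_{\mathcal B_r}(ce_j^\top)\|^2\le\sum_j\|P_{V_j}c\|_2^2+tN.\tag{8.8}$$

For $r=1$, all $V_j$ are zero. For $r\ge2$, they are independent of $j_{r-1}$ by (a), and (6.2) gives $\tilde{\mathbb E}[cc^\top]\preceq2I$. So the right side of (8.8) has expectation at most $3tN$.

The index $j_r$ is uniform and independent of $\mathcal B_r$, $I$ and $c$. By (b) and Markov's inequality,
$$\tilde{\mathbb P}(\text{round }r\text{ is short})\le\frac qn+\frac{3tN/n}{2tm}\le0.0175.$$
If the experiment stops before $N$ answers, at least $m/2-1$ rounds are short. For large $m$, this has probability at most $0.04$.

Under $\tilde{\mathbb P}$, the stopped transcript is independent of $j_m$. Let $\mathcal E$ be the event that all $N$ queries are answered and the final list misses $j_m$. Then
$$\tilde{\mathbb P}(\mathcal E)\ge0.96-\frac{5m\ell}{n}=0.96-o(1).$$

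**The two laws are close.** Let $r(k)$ be the round in which query $k$ is answered. It is determined by the indices and the earlier answers. The chain rule for Kullback–Leibler divergence and (8.7) give
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac{h^2}{2\sigma^2}\,\tilde{\mathbb E}\sum_k\Big(\sum_{r\ge r(k)}\langle S_r,U_k\rangle\Big)^2.$$
Separate the term $r=r(k)$, apply Cauchy–Schwarz to the others, and use (b):
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac{h^2}{\sigma^2}\Big(\tilde{\mathbb E}\sum_k\langle S_{r(k)},U_k\rangle^2+2m\sum_{r=2}^{2m-1}\tilde{\mathbb E}\|P_{\mathcal B_{r-1}}S_r\|^2\Big).$$

By the test that ends short rounds, each round contributes at most $2tm$ to the first sum.

For the second sum, $(j_{r-1},j_r)$ is independent of $\mathcal B_{r-1}$ by (a). By (6.2), every fixed matrix $X$ of norm one has $\tilde{\mathbb E}\langle S_r,X\rangle^2\le2/n$. So each expectation is at most $2N/n\le m/100$.

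Since $h^2/\sigma^2=1/(m^2t\ell)$,
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac{2tm^2+m^3}{m^2t\ell}=o(1).$$
Pinsker's inequality gives $\mathbb P(\mathcal E)\ge0.96-o(1)$, which proves the lemma. ∎
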